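\documentclass{article}

\usepackage[english]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\hb}[1]{\widehat{\mathbf{#1}}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Spr}{\mathbf{S}_{\mathrm{pr}}}
\newcommand{\Sobs}{\mathbf{S}_{\mathrm{obs}}}
\newcommand{\Gpr}{\bm{\Gamma}_{\mathrm{pr}}}
\newcommand{\Gobs}{\bm{\Gamma}_{\mathrm{obs}}}
\newcommand{\Gpos}{\bm{\Gamma}_{\mathrm{pos}}}
\newcommand{\hGpos}{\widehat{\bm{\Gamma}}_{\mathrm{pos}}}
\newcommand{\mpr}{\bm{\mu}_{\mathrm{pr}}}
\newcommand{\mpos}{\bm{\mu}_{\mathrm{pos}}}
\newcommand{\hmpos}{\widehat{\bm{\mu}}_{\mathrm{pos}}}
\newcommand{\GROM}{\widehat{\mathbf{G}}^{\mathrm{ROM}}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\res}{\bm{\rho}}
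\newcommand{\hres}{\widehat{\bm{\rho}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A short proof of posterior error bounds for likelihood-informed
reduced-order models in linear Gaussian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Replacing the forward model of a Bayesian inverse problem by a reduced-order model changes the posterior.
Lie, Scheffels and Ullmann bounded this change for a likelihood-informed Petrov--Galerkin model with an invertible reduced system matrix, in finite-dimensional linear Gaussian problems with nonsingular noise covariance.
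Their proof relies on a separate perturbation theorem for Gaussian posteriors.
We give a short, self-contained proof of their main theorem that uses no perturbation theory.
The exact and reduced models agree on a subspace of the data space, and a one-line matrix identity shows that the contribution of this subspace cancels from the errors in both the posterior mean and the posterior covariance.
The argument yields explicit constants whose numerical factors cannot be improved.
It also removes the hypothesis that the prior mean lies in the range of the prior covariance.
Three examples in closed form illustrate the scope of the bounds.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When the unknown of a Bayesian inverse problem is the forcing of a discretised partial differential equation, each evaluation of the likelihood calls for the solution of a large linear system.
A reduced-order model (ROM) substitutes a small system for the large one.
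The price is an error in the posterior, and one would like to control this error by quantities that can be computed from the reduction.

Often the data add little to the prior outside a few directions, which span the `likelihood-informed subspace' (LIS).
\citet{Scheffels} used these directions to build a Petrov--Galerkin ROM, and \citet{LSU} analysed the resulting posterior in the linear Gaussian case.
The main result of the latter work, \citep[Theorem 3.3]{LSU}, has two parts.
The first is a formula for the error in the root of the prior-preconditioned Hessian, with a bound $b(p,r)$ on its $p$-Schatten norm, where $r$ is the order of the ROM.
The second bounds the errors in the posterior covariance and mean by multiples of $b(p,r)$ and $b(\infty,r)$.
The first part is a direct computation.
The second is deduced from a general perturbation theorem of \citet{KoenigLie}, and assumes that the prior mean belongs to the range of the prior covariance.

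The main contribution of this paper is a proof of the whole theorem in which that perturbation theorem is replaced by the one-line identity \eqref{eq:key}.
The proof takes about a page.
It starts from the formulas that define the posterior, never estimates a difference of two inverses, and uses only the singular value decomposition (SVD) and elementary properties of Schatten norms.
A second contribution is that the shorter argument proves more.
Under Assumptions~\ref{ass:problem} and~\ref{ass:rom}, which describe the linear Gaussian problem and require that the ROM be well defined, Theorem~\ref{thm:main} holds for every prior mean and has explicit constants.
For the covariance, the constant is half the spectral norm of the prior covariance.

The key observation concerns the meaning of $b(p,r)$.
Split the noise-whitened data into $r$ leading components and the remaining components.
The exact and reduced models predict the leading components identically, so they differ only in what they infer from the remaining ones.
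The two summands of $b(p,r)$ measure how strongly the remaining components depend on the parameter, one summand for each model.
It is therefore enough to estimate the effect of these components on each posterior separately.

\subsection{Related literature}
\label{sec:literature}

Low-rank approximations of Gaussian posteriors based on the prior-preconditioned Hessian appear in \citep{Flath}, and their optimality is established in \citep{Spantini}.
The ROM of \citep{Scheffels} applies the same directions to the state equation; see \citep{Benner} for a survey of projection-based model reduction.
The stability of general posteriors under changes of the likelihood is studied in \citep{Sprungk}.

The closest work is \citep{LSU}, which contains the only earlier proof of the theorem that we know of.
The bound $b(p,r)$ and the error formula are due to its authors.
So is the representation \eqref{eq:oblique} of the ROM, which is \citep[Lemma 3.1]{LSU}.
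We derive these again in condensed form, and claim no new idea for that step.
Our simplification lies in the passage to the posterior.
For this, \citet{LSU} invoke \citep[Theorem 3.1]{KoenigLie}, which uses perturbation theory for inverses to treat general linear approximations of the forward model.
We neither use nor reprove that result, and we do not compare our constants with its constants.
Our Lemma~\ref{lem:shared} is tailored to approximations that are exact on a subspace of the data space.

The ideas behind Lemma~\ref{lem:shared} are classical.
Assimilating independent blocks of data one after the other is known in Kalman filtering as sequential processing \citep[Chapter 6]{AndersonMoore}, and posteriors based on projected data are studied in \citep{Giraldi}.
The identity \eqref{eq:key} is a version, with a projector inserted, of the familiar push-through identity $(\Id+\mb{A}^\top\mb{A})^{-1}\mb{A}^\top=\mb{A}^\top(\Id+\mb{A}\mb{A}^\top)^{-1}$; see e.g.\ \citep{HendersonSearle}.

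\subsection{Outline}
\label{sec:outline}

Section~\ref{sec:setting} defines the inverse problem and the ROM.
Section~\ref{sec:analysis} states and discusses the lemma and the theorem, Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes.
The two proofs form Appendix~\ref{sec:proofs}.

\subsection{Notation}
\label{sec:notation}

We follow the notation of \citep{LSU} where possible.
The symbols $\Id_k$, $\mb{e}_i$ and $\ran\mb{X}$ stand for the identity matrix of order $k$, the $i$-th coordinate vector and the range of $\mb{X}$.
Given $1\leq p\leq\infty$, we write $\norm{\cdot}_p$ for the $\ell_p$ norm of a vector and for the $p$-Schatten norm of a matrix, i.e.\ the $\ell_p$ norm of its singular values.
Thus $\norm{\mb{X}}_\infty$ is the spectral norm.
Schatten norms are invariant under transposition and satisfy
\begin{equation}
\label{eq:ideal}
\norm{\mb{X}_1\mb{X}_2\mb{X}_3}_p\leq\norm{\mb{X}_1}_\infty\norm{\mb{X}_2}_p\norm{\mb{X}_3}_\infty
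\end{equation}
whenever the product is defined; see \citep[Section IV.2]{Bhatia}.

\section{Setting}
\label{sec:setting}

\begin{assumption}
\label{ass:problem}
The data are modelled by $\mb{Y}=\mb{G}\mb{f}+\bm{\epsilon}$, with $\mb{G}=\mb{C}\mb{K}^{-1}$ for some $\mb{C}\in\R^{m\times d}$ and some invertible $\mb{K}\in\R^{d\times d}$.
The parameter $\mb{f}\sim\mathcal{N}(\mpr,\Gpr)$ and the noise $\bm{\epsilon}\sim\mathcal{N}(\mb{0},\Gobs)$ are independent.
The covariance $\Gobs$ is positive definite, whereas $\Gpr$ may be singular.
\end{assumption}

For data $\mb{y}\in\R^m$, the posterior is Gaussian, with mean and covariance
\begin{equation}
\label{eq:posterior}
\begin{aligned}
\mpos(\mb{y})&=\mpr+\Gpr\mb{G}^\top(\mb{G}\Gpr\mb{G}^\top+\Gobs)^{-1}(\mb{y}-\mb{G}\mpr),\\
\Gpos&=\Gpr-\Gpr\mb{G}^\top(\mb{G}\Gpr\mb{G}^\top+\Gobs)^{-1}\mb{G}\Gpr.
\end{aligned}
\end{equation}

\subsection{Root prior-preconditioned Hessian}
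\label{sec:hessian}

Fix $\Spr\in\R^{d\times n}$ and $\Sobs\in\R^{m\times m}$ with $\Gpr=\Spr\Spr^\top$ and $\Gobs=\Sobs\Sobs^\top$, and put
\begin{equation}
\label{eq:whitened}
\mb{A}\coloneqq\Sobs^{-1}\mb{G}\Spr,\qquad
\mb{J}\coloneqq(\Id_m+\mb{A}\mb{A}^\top)^{-1},\qquad
\res\coloneqq\Sobs^{-1}(\mb{y}-\mb{G}\mpr).
\end{equation}
The matrix $\mb{A}$ is the root of the prior-preconditioned Hessian $\mb{A}^\top\mb{A}$.
Since $\mb{G}\Gpr\mb{G}^\top+\Gobs=\Sobs\mb{J}^{-1}\Sobs^\top$, the formulas \eqref{eq:posterior} read
\begin{equation}
\label{eq:posterior_whitened}
\mpos(\mb{y})=\mpr+\Spr\,\mb{A}^\top\mb{J}\,\res,\qquad
\Gpos=\Gpr-\Spr\,\mb{A}^\top\mb{J}\,\mb{A}\Spr^\top.
\end{equation}
Both involve the `gain' $\mb{A}^\top\mb{J}$.
For an approximate forward model $\hb{G}\in\R^{m\times d}$, we define $\hmpos(\mb{y})$, $\hGpos$, $\hb{A}$, $\hb{J}$ and $\hres$ by writing $\hb{G}$ for $\mb{G}$ in \eqref{eq:posterior} and \eqref{eq:whitened}.
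These quantities also satisfy \eqref{eq:posterior_whitened}.

\subsection{Reduced-order model}
\label{sec:rom}

Let $\mathfrak{r}\coloneqq\rank\mb{A}$, and fix an SVD
\begin{equation}
\label{eq:svd}
\mb{A}=\sum_{i=1}^{\mathfrak{r}}\delta_i\bm{\omega}_i\bm{\phi}_i^\top,\qquad\delta_1\geq\cdots\geq\delta_{\mathfrak{r}}>0,
\end{equation}
where $(\bm{\omega}_i)_{i\leq m}$ and $(\bm{\phi}_i)_{i\leq n}$ are orthonormal bases of $\R^m$ and $\R^n$.
For $1\leq r\leq\mathfrak{r}$, let
\begin{equation*}
\Om_r\coloneqq[\bm{\omega}_1|\cdots|\bm{\omega}_r],\quad
\Om_\bot\coloneqq[\bm{\omega}_{r+1}|\cdots|\bm{\omega}_m],\quad
\Ph_r\coloneqq[\bm{\phi}_1|\cdots|\bm{\phi}_r],\quad
\mb{D}_r\coloneqq\diag(\delta_1,\ldots,\delta_r),
\end{equation*}
with $\Om_\bot\coloneqq\mb{0}$ if $r=m$.
The ROM of \citep[Section 3]{Scheffels} is given by
\begin{equation}
\label{eq:rom}
\begin{aligned}
\mb{V}_r&\coloneqq\Spr\Ph_r,&\qquad
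\mb{W}_r&\coloneqq\mb{G}^\top\Sobs^{-\top}\Om_r\mb{D}_r^{-1},\\
\hb{K}(r)&\coloneqq\mb{W}_r^\top\mb{K}\mb{V}_r,&
\GROM(r)&\coloneqq\mb{C}\mb{V}_r\hb{K}(r)^{-1}\mb{W}_r^\top.
\end{aligned}
\end{equation}
The last definition needs the following hypothesis, which we impose only for the order $r$ under consideration.

\begin{assumption}
\label{ass:rom}
The order $r$ satisfies $1\leq r\leq\mathfrak{r}$, and $\hb{K}(r)$ is nonsingular.
\end{assumption}

\section{Error analysis}
\label{sec:analysis}

We begin by comparing the posteriors of any two forward models that make the same prediction for part of the whitened data.

\begin{lemma}[Models that share part of the likelihood]
\label{lem:shared}
Let Assumption~\ref{ass:problem} hold.
Let $\hb{G}\in\R^{m\times d}$, and let $\mb{Q}\in\R^{m\times m}$ be an orthogonal projector such that
\begin{equation}
\label{eq:shared}
\mb{Q}\Sobs^{-1}\hb{G}=\mb{Q}\Sobs^{-1}\mb{G}.
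\end{equation}
Put $\mb{N}\coloneqq(\Id_m-\mb{Q})\mb{A}$ and $\hb{N}\coloneqq(\Id_m-\mb{Q})\hb{A}$.
Then, for all $1\leq p\leq\infty$ and $\mb{y}\in\R^m$,
\begin{equation*}
\norm{\Gpos-\hGpos}_p\leq C_1'\bigl(\norm{\mb{N}}_p+\norm{\hb{N}}_p\bigr),\qquad
\norm{\mpos(\mb{y})-\hmpos(\mb{y})}_2\leq C_2'\bigl(\norm{\mb{N}}_\infty+\norm{\hb{N}}_\infty\bigr),
\end{equation*}
where
\begin{equation}
\label{eq:constants}
C_1'\coloneqq\tfrac12\norm{\Gpr}_\infty,\qquad
C_2'\coloneqq\norm{\Gpr}_\infty^{1/2}\max\{\norm{\res}_2,\norm{\hres}_2\}.
\end{equation}
\end{lemma}

We prove Lemma~\ref{lem:shared} in Appendix~\ref{sec:proof_lemma}.

The lemma is useful when both models depend only weakly on the parameter outside $\ran\mb{Q}$.
We shall see that the ROM satisfies \eqref{eq:shared} with $\mb{Q}=\Om_r\Om_r^\top$, and that $\norm{\mb{N}}_p+\norm{\hb{N}}_p$ is then exactly the bound introduced in \citep{LSU},
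\begin{equation}
\label{eq:b}
b(p,r)\coloneqq\norm{(\delta_i)_{i>r}}_p
+\norm{\Om_\bot\Om_\bot^\top\mb{Z}(\Om_r^\top\mb{Z})^{-1}\mb{D}_r\Ph_r^\top}_p,
\qquad\mb{Z}\coloneqq\Sobs^{-1}\mb{C}\mb{V}_r.
\end{equation}
The first summand is understood to be zero if $r=\mathfrak{r}$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:problem} and~\ref{ass:rom} hold, and let $\hb{G}=\GROM(r)$.
Then $\Om_r^\top\mb{Z}$ is invertible, and
\begin{subequations}
\begin{align}
\Sobs^{-1}(\mb{G}-\hb{G})\Spr
&=\Om_\bot\Om_\bot^\top\bigl(\Id_m-\mb{Z}(\Om_r^\top\mb{Z})^{-1}\Om_r^\top\bigr)\Sobs^{-1}\mb{G}\Spr
\label{eq:error_a}\\
&=\sum_{i>r}\delta_i\bm{\omega}_i\bm{\phi}_i^\top
-\Om_\bot\Om_\bot^\top\mb{Z}(\Om_r^\top\mb{Z})^{-1}\mb{D}_r\Ph_r^\top.
\label{eq:error_b}
\end{align}
\end{subequations}
Moreover, for every $1\leq p\leq\infty$, every prior mean $\mpr\in\R^d$ and every $\mb{y}\in\R^m$,
\begin{gather}
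\norm{\Sobs^{-1}(\mb{G}-\hb{G})\Spr}_p\leq b(p,r),
\label{eq:hessian_bound}\\
\norm{\Gpos-\hGpos}_p\leq C_1'\,b(p,r),\qquad
\norm{\mpos(\mb{y})-\hmpos(\mb{y})}_2\leq C_2'\,b(\infty,r),
\label{eq:posterior_bounds}
\end{gather}
where $C_1'$ and $C_2'$ are the finite, $p$-independent constants in \eqref{eq:constants}.
\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{sec:proof_theorem}.

Theorem~\ref{thm:main} contains every assertion of \citep[Theorem 3.3]{LSU}, where $\mb{D}_r$ is written as $(\bm{\Delta}_r^\top\bm{\Delta}_r)^{1/2}$ and the sum in \eqref{eq:error_b} as $\Om_\bot(\bm{\Delta}_\bot^\top\bm{\Delta}_\bot)^{1/2}\Ph_\bot^\top$.
There, \eqref{eq:posterior_bounds} is asserted for $\mpr\in\ran\Spr$, with constants that may depend on $\Spr$, $\Sobs$, $\mb{G}$ and $\hb{G}$, and in the case of $C_2'$ also on $\mb{y}$ and $\mpr$.
Here $C_1'$ depends only on the prior covariance.
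The constant $C_2'$ depends on the forward models only through $\mb{G}\mpr$ and $\hb{G}\mpr$, and so not at all if the prior is centred.
If $r=m$, which requires $\mathfrak{r}=m$, then $b(p,r)=0$ and the ROM gives the exact posterior for every prior mean.

The next two remarks are by-products, and are not needed for the proof.
Both are made under the hypotheses of Theorem~\ref{thm:main}, with $\mb{Q}=\Om_r\Om_r^\top$.

\begin{remark}[The covariance error is of second order]
\label{rem:second_order}
We have $\mb{J}\mb{A}=\mb{A}(\Id_n+\mb{A}^\top\mb{A})^{-1}$ and $\mb{N}^\top\mb{A}=\mb{N}^\top\mb{N}$.
Hence $\norm{\mb{N}^\top\mb{J}\mb{A}}_p\leq\norm{\mb{N}}_\infty\norm{\mb{N}}_p$, and likewise for the ROM.
Inserting these estimates into the error formula \eqref{eq:cov_difference} gives
\begin{equation}
\label{eq:second_order}
\norm{\Gpos-\hGpos}_p\leq\norm{\Gpr}_\infty\,b(\infty,r)\,b(p,r),
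\end{equation}
which improves on \eqref{eq:posterior_bounds} when $0<b(\infty,r)<1/2$.
\end{remark}

\begin{remark}[Cost of treating the two models separately]
By \eqref{eq:tails}, $\mb{N}\Ph_r=\mb{0}$ and $\hb{N}=\hb{N}\Ph_r\Ph_r^\top$.
Thus $\mb{N}$ and $-\hb{N}$ arise from $\mb{A}-\hb{A}=\mb{N}-\hb{N}$ by right multiplication with the orthogonal projectors $\Id_n-\Ph_r\Ph_r^\top$ and $\Ph_r\Ph_r^\top$.
It follows that $b(p,r)\leq2\norm{\mb{A}-\hb{A}}_p$.
After doubling the constants, one may therefore replace $b$ in \eqref{eq:posterior_bounds} by the norm of the true error in the root prior-preconditioned Hessian.
\end{remark}

\section{Examples}
\label{sec:examples}

The following examples can be checked by hand.
In each of them $d=2$ and $\Sobs=\Id_m$.
For numerical experiments on structural models, see \citep[Section 4]{LSU}.

\subsection{Sharpness of the constants}

Let $m=n=2$, $\mb{K}=\Spr=\Id_2$ and $\mb{C}=\diag(2,s)$ with $0<s\leq1$.
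Take $\mpr=\mb{0}$, $\mb{y}=\mb{e}_2$ and $r=1$.
Then $\mb{V}_1=\mb{W}_1=\mb{e}_1$, $\GROM(1)=\diag(2,0)$, $b(p,1)=s$, $C_1'=1/2$ and $C_2'=1$, while
\begin{equation*}
\norm{\Gpos-\hGpos}_p=\frac{s^2}{1+s^2},\qquad
\norm{\mpos(\mb{y})-\hmpos(\mb{y})}_2=\frac{s}{1+s^2}.
\end{equation*}
For $s=1$, the covariance bound in \eqref{eq:posterior_bounds} is an equality for every $p$.
As $s\to0$, the ratio of error to bound tends to one, both for the mean in \eqref{eq:posterior_bounds} and in \eqref{eq:second_order}.
None of these three bounds remains true in general if it is multiplied by a fixed factor smaller than one.

\subsection{The range condition}

Let $m=n=1$, $\Spr=\mb{e}_1$ and $\mpr=\mb{e}_2\notin\ran\Spr$.
Compare $\mb{G}=[1\ \ 0]$ with $\hb{G}=[1\ \ 1]$, which is not the ROM.
Then $\mb{A}=\hb{A}=1$, but $\mpos(\mb{y})-\hmpos(\mb{y})=\mb{e}_1/2$.
A bound on the mean by a multiple of $\norm{\mb{A}-\hb{A}}_\infty$ therefore cannot hold for all approximations and all prior means.
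Theorem~\ref{thm:main} needs no range condition because the ROM satisfies \eqref{eq:shared} on all of $\R^d$, and not only on $\ran\Spr$.

\subsection{Exact recovery}

Let $m=2$, $n=1$, $\Spr=\mb{e}_1$, $\mb{C}=\Id_2$ and $\mb{K}=\bigl[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\bigr]$.
Then $\mb{A}=[1\ \ 1]^\top$ and $\mathfrak{r}=1$.
From $\mb{V}_1=\mb{e}_1$ and $\mb{W}_1=[1\ \ 3/2]^\top$ we obtain $\hb{K}(1)=1/2$ and $\hb{A}=[2\ \ 0]^\top$, so that $\Gpos=\mb{e}_1\mb{e}_1^\top/3$ and $\hGpos=\mb{e}_1\mb{e}_1^\top/5$.
Thus $r=\mathfrak{r}$ does not guarantee the exact posterior when $\mathfrak{r}<m$.
The statement on exact recovery in the abstract of \citep{LSU} should be read with the condition $r=m$ under which it is proved in that paper.

\section{Conclusion}
\label{sec:conclusion}

For linear Gaussian problems, the posterior error bounds of \citep{LSU} follow from a single property of the likelihood-informed ROM: whenever it is defined, it reproduces the $r$ leading components of the whitened forward model.
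Once the contribution of these components is split off from the gain, one term per model remains, and each term is bounded by a product of norms.
This gives the theorem without a perturbation result and without a condition on the prior mean.
Since Lemma~\ref{lem:shared} does not involve singular vectors, it applies equally to any other reduction that satisfies \eqref{eq:shared}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof for models that share part of the likelihood}
\label{sec:proof_lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shared}]
Since $\mb{A}\mb{A}^\top\mb{J}=\Id_m-\mb{J}$,
\begin{equation}
\label{eq:key}
(\Id_n+\mb{A}^\top\mb{Q}\mb{A})\,\mb{A}^\top\mb{J}
=\mb{A}^\top\mb{J}+\mb{A}^\top\mb{Q}(\Id_m-\mb{J})
=\mb{A}^\top\mb{Q}+\mb{N}^\top\mb{J},
\end{equation}
and the same holds with hats.
By \eqref{eq:shared}, $\mb{Q}\hb{A}=\mb{Q}\mb{A}$ and $\mb{Q}\hres=\mb{Q}\res$.
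As $\mb{Q}=\mb{Q}^\top=\mb{Q}^2$, the matrices $\mb{A}^\top\mb{Q}$ and $\mb{R}\coloneqq(\Id_n+\mb{A}^\top\mb{Q}\mb{A})^{-1}$ are therefore common to both models, and the two gains are
\begin{equation*}
\mb{A}^\top\mb{J}=\mb{R}\mb{A}^\top\mb{Q}+\mb{R}\mb{N}^\top\mb{J},\qquad
\hb{A}^\top\hb{J}=\mb{R}\mb{A}^\top\mb{Q}+\mb{R}\hb{N}^\top\hb{J}.
\end{equation*}
Substitute these into \eqref{eq:posterior_whitened} and subtract.
The terms containing $\mb{R}\mb{A}^\top\mb{Q}$ cancel, again because $\mb{Q}\hres=\mb{Q}\res$ and $\mb{Q}\hb{A}=\mb{Q}\mb{A}$.
This leaves
\begin{align}
\mpos(\mb{y})-\hmpos(\mb{y})&=\Spr\mb{R}\,\bigl(\mb{N}^\top\mb{J}\res-\hb{N}^\top\hb{J}\hres\bigr),
\label{eq:mean_difference}\\
\hGpos-\Gpos&=\Spr\mb{R}\,\bigl(\mb{N}^\top\mb{J}\mb{A}-\hb{N}^\top\hb{J}\hb{A}\bigr)\Spr^\top.
\label{eq:cov_difference}
\end{align}
Each of $\mb{R}$, $\mb{J}$ and $\hb{J}$ is the inverse of the identity plus a positive semidefinite matrix, and so has spectral norm at most $1$.
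By the SVDs of $\mb{A}$ and $\hb{A}$, the singular values of $\mb{J}\mb{A}$ and $\hb{J}\hb{A}$ have the form $s/(1+s^2)\leq1/2$.
Finally, $\norm{\Spr}_\infty^2=\norm{\Gpr}_\infty$.
Applying the triangle inequality and \eqref{eq:ideal} to \eqref{eq:mean_difference} and \eqref{eq:cov_difference} gives the two bounds.
\end{proof}

\subsection{Proof for the reduced-order model}
\label{sec:proof_theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rom} and $\mb{G}\mb{K}=\mb{C}$, we have $\hb{K}(r)=\mb{D}_r^{-1}\Om_r^\top\mb{Z}$.
Hence $\Om_r^\top\mb{Z}$ is invertible, and
\begin{equation}
\label{eq:oblique}
\Sobs^{-1}\hb{G}=\mb{Z}\hb{K}(r)^{-1}\mb{W}_r^\top=\mb{Z}(\Om_r^\top\mb{Z})^{-1}\Om_r^\top\Sobs^{-1}\mb{G}.
\end{equation}
Multiplying \eqref{eq:oblique} on the left by $\mb{Q}\coloneqq\Om_r\Om_r^\top$ gives \eqref{eq:shared}.
In particular $\mb{Q}(\mb{A}-\hb{A})=\mb{0}$, so that
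\begin{equation*}
\mb{A}-\hb{A}=\Om_\bot\Om_\bot^\top(\mb{A}-\hb{A})=\mb{N}-\hb{N}.
\end{equation*}
By \eqref{eq:oblique}, the first equality is \eqref{eq:error_a}.
The second is \eqref{eq:error_b}, because \eqref{eq:svd}, \eqref{eq:oblique} and $\Om_r^\top\mb{A}=\mb{D}_r\Ph_r^\top$ give
\begin{equation}
\label{eq:tails}
\mb{N}=\sum_{i>r}\delta_i\bm{\omega}_i\bm{\phi}_i^\top,\qquad
\hb{N}=\Om_\bot\Om_\bot^\top\mb{Z}(\Om_r^\top\mb{Z})^{-1}\mb{D}_r\Ph_r^\top.
\end{equation}
Comparing \eqref{eq:tails} with \eqref{eq:b}, we find $b(p,r)=\norm{\mb{N}}_p+\norm{\hb{N}}_p$.
Thus \eqref{eq:hessian_bound} follows from the triangle inequality, and \eqref{eq:posterior_bounds} from Lemma~\ref{lem:shared}.
\end{proof}

\end{document}
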